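# Minimax Sparse Signal Detection under Communication and Local Privacy Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax rate for detecting an $s$-sparse Gaussian mean in $\mathbb R^d$ is classical when the data are pooled. When $n$ machines each send only $b$ bits, it has been determined for dense signals. We determine it for all $n,d,s,b$, up to powers of $\log d$. With shared randomness, the squared separation rate is
$$\min\Big\{\frac{s+d/b}{n},\ \frac{d}{n\sqrt b},\ \sqrt{\frac dn},\ s\Big\},$$
and sequential interaction does not improve it. Without shared randomness, the first two terms are replaced by $\frac{d}{nb}\min\{s,\sqrt{s+b}\}$. The same formulas hold under $\varepsilon$-local differential privacy, with $n\min\{\varepsilon^2,1\}$ in place of $n$ and $\lceil\varepsilon\rceil$ in place of $b$. In particular, for $s\le\sqrt d$, a shared seed and $d/s$ bits per machine recover the pooled rate. The lower bounds build the hard prior one coordinate at a time. Without shared randomness, the prior comes from a martingale that avoids the directions the protocol observes best and is kept nearly sparse by error feedback.

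## 1 Introduction

Deciding whether high-dimensional data contain a sparse signal or only noise is a basic problem of statistical learning. With pooled data, it is well understood (Ingster, 1997; Baraud, 2002; Donoho & Jin, 2004; Collier et al., 2017). In federated applications, however, each machine may release only a short or privatized message.

Two neighboring problems have been solved under such constraints. For sparse *estimation*, the error grows linearly in $d/b$ (Braverman et al., 2016; Han et al., 2018). For *dense* detection, the rate is known and depends on whether the machines share a random seed (Szabó et al., 2023). For sparse detection, these results leave gaps polynomial in $d$. To our knowledge, the following question has remained open: *how weak a sparse signal can be detected from constrained messages?*

We answer it up to logarithmic factors; see Table 1. For a concrete case, take $n=b=d^{2/3}$ and $s=d^{1/3}$. The dense tests and the tests based on sparse estimation need squared signal norm of order $1$, while the pooled lower bound is $d^{-1/3}$. We show that the answer is $d^{-1/3}$ with shared randomness and $1$ without it.

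Our contributions are the following.

- We prove a lower bound for all sequentially interactive protocols (Theorem 2.2) and match it with a non-interactive test that uses shared randomness (Theorem 3.3).
- We prove a stronger lower bound for non-interactive protocols without shared randomness (Theorem 2.3) and match it as well (Theorem 3.4). This lower bound is the main technical step.
- We treat bandwidth and local privacy together, including user-level privacy with several samples per machine (Theorem 3.5).

Section 2 gives the model, related work and lower bounds. Section 3 gives the tests and the resulting rates. Section 4 lists what remains open. The proofs are in the appendix.

**Table 1.** Squared separation rates for $n$ machines and $b\le d$ bits, up to logarithms. In the last two columns, take the minimum of the entry and $\min\{s,\sqrt{d/n}\}$.

| | Pooled data | Shared randomness | Local randomness |
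|---|---|---|---|
| Dense, $s=d$ | $\frac{\sqrt d}{n}$ | $\frac{d}{n\sqrt b}$ | $\frac{d^{3/2}}{nb}$ |
| $s$-sparse | $\frac{\min\{s,\sqrt d\}}{n}$ | $\frac1n\min\{s+\frac db,\frac{d}{\sqrt b}\}$ **(new)** | $\frac{d}{nb}\min\{s,\sqrt{s+b}\}$ **(new)** |

## 2 Distributed Sparse Detection

### 2.1 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants. We write $\|\cdot\|$ for Euclidean and $L^2$ norms, $\|\cdot\|_F$ for the Frobenius norm, and
$$\ell=\log(ed).$$

Machine $i\in[n]$ observes $X_i\sim\mathcal N(\theta,I_d)$, independently of the others. For $1\le s\le d$, a server tests
$$H_0:\theta=0\qquad\text{against}\qquad H_1:\|\theta\|_0\le s,\ \ \|\theta\|\ge\rho .$$

**Definition 2.1 (Protocols).** In a *sequential* protocol, machine $i$ sends $Y_i\sim W_i(\cdot\mid X_i,U,Y_1,\dots,Y_{i-1})$, where the seed $U$ is independent of the data. The server sees $U$ and all messages. In a *shared-randomness* protocol, $W_i$ ignores earlier messages. In a *local-randomness* protocol, it also ignores $U$. One of two constraints is imposed, for every value of the seed and the earlier messages.

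- *Bandwidth:* $Y_i\in\{-1,1\}^b$, where $1\le b\le d$. We set $\eta=1$.
- *Privacy:* $W_i(E\mid x,\cdot)\le e^\varepsilon W_i(E\mid x',\cdot)$ for all events $E$ and all $x,x'$, where $0<\varepsilon\le d$. We set $\eta=\min\{\varepsilon^2,1\}$ and $b=\lceil\varepsilon\rceil$.

In both cases $N=\eta n$ is the effective number of machines. The risk of a test is its type I error plus its worst type II error. Let $\rho_{\rm seq}\le\rho_{\rm sh}\le\rho_{\rm loc}$ be the infima of the $\rho$ for which risk at most $1/3$ is attainable in the three classes.

The model covers machines that hold $m$ samples each. The local mean is sufficient, and the residuals can be regenerated with local randomness. All squared rates are then divided by $m$, and the privacy constraint is user-level.

### 2.2 Related Work

With pooled data, the squared rate is $\frac sn\log(1+\sqrt d/s)$ (Baraud, 2002; Collier et al., 2017). Arias-Castro (2012) studies detection from linear measurements.

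Acharya et al. (2020a) gave protocols and lower bounds for distributed Gaussian detection. Szabó et al. (2022, 2023) obtained the dense rates in Table 1 up to constants, and theirs is the closest work. Cai et al. (2024) treat dense and nonparametric testing under privacy. For discrete distributions, Acharya et al. (2020b, 2022) developed lower bounds for non-interactive and sequential testing. The idea of placing the prior in the subspace about which a local-randomness protocol is least informative comes from Acharya et al. (2020b) and is also used by Szabó et al. (2023).

Work on sparse signals has concentrated on estimation and support recovery. Lower bounds appear in Shamir (2014), Braverman et al. (2016), Han et al. (2018), Duchi & Rogers (2019) and Acharya et al. (2023). Our Lemma A.1 is a variant of the information bounds in this literature. For strong signals, local screening followed by a vote is used by Amiraz et al. (2022) under bandwidth constraints, and by Ma et al. (2024) and Kent et al. (2024) under user-level privacy. The first test in Section 3.1 is of this kind.

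Our shared-randomness test uses the subsampling and hashing of streaming algorithms (Charikar et al., 2002; Indyk & Woodruff, 2005). Our second lower bound uses two algorithmic devices to construct a prior: random walks confined to changing subspaces (Lovett & Meka, 2015), and error feedback (Stich et al., 2018).

### 2.3 Minimax Lower Bounds

**Theorem 2.2 (Sequential protocols).** Under either constraint,
$$\rho_{\rm seq}^2\gtrsim\min\Big\{\frac{s+d/b}{N},\ \frac{d}{N\sqrt b},\ \sqrt{\frac dN},\ \frac s\ell\Big\}.$$

A direct second-moment calculation would have to control the interactions of all orders among the $s$ signal coordinates. We instead insert the coordinates one at a time. Inserting $\pm a$ at a random position moves the law of the transcript by an amount proportional to $a^2$ in total variation. The triangle inequality then gives a bound proportional to $sa^2=\rho^2$, which is the correct order.

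**Theorem 2.3 (Local randomness).** Under either constraint,
$$\rho_{\rm loc}^2\gtrsim\min\Big\{\frac{ds}{Nb},\ \frac{d}{Nb}\sqrt{b+\frac s\ell},\ \sqrt{\frac dN},\ \frac s\ell\Big\}.$$

Here the prior may depend on the protocol, and it should avoid the top eigenspace of the Fisher information. There are two obstacles. That eigenspace changes with $\theta$, and projecting away from it destroys sparsity.

We therefore maintain two vectors. The first, $\theta_t$, is a sum of one-coordinate jumps. The second, $\phi_t$, is a martingale that makes the same jumps after centering and projection. Later jumps are biased so that $\theta_t$ catches up with $\phi_t$. Avoiding $r$ directions in this way costs only $O(r\ell)$ extra nonzero coordinates, however those directions change.

## 3 The Tests

We use two kinds of test. In the first, each machine examines its own data and votes. In the second, machines report the signs of linear measurements.

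In all of them, each machine computes at most $b$ bits in $\{-1,1\}$. Under the bandwidth constraint it sends them unchanged. Under the privacy constraint it flips each independently with probability $1/(1+e^{\varepsilon/b})$, which is $\varepsilon$-private. The mean of each bit is thus multiplied by $\gamma=1$ or by $\gamma=\tanh(\varepsilon/2b)$. In both cases $n\gamma^2\asymp N$.

Under privacy, we assume throughout this section that $N$ exceeds a large absolute constant. Some such assumption is needed, because no test works at any $\rho$ when $n\varepsilon^2$ is sufficiently small.

### 3.1 Local Voting

A machine can vote on whether it sees a large coordinate. It can also vote on whether it sees a large norm, as in Szabó et al. (2022).

**Proposition 3.1.** We have $\rho_{\rm loc}^2\lesssim\min\{s\ell,\sqrt{d/N}\}$.

### 3.2 Sign Tests

For weaker signals, many machines must report on the same directions.

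**Lemma 3.2.** Let $u_1,\dots,u_D\in\mathbb R^d$ be orthonormal, and put $\mu_j=\langle u_j,\theta\rangle$. Suppose that, for each $j$, exactly $M$ machines report $\operatorname{sign}\langle u_j,X_i\rangle$. There is an absolute constant $C$ such that the following hold when $K=M\gamma^2\ge C\ell$.

(a) Some test has type I error at most $1/(1000\ell)$, and has power at least $0.99$ whenever $\|\mu\|_\infty^2\ge C\ell/K$.

(b) Some test has type I error at most $0.02$, and has power at least $0.99$ whenever $\|\mu\|^2\ge C\sqrt D/K$.

#### 3.2.1 A Protocol with Shared Randomness

Detection requires finding only one signal coordinate. If there are $k$ large coordinates, the machines can agree to discard all but a $1/k$ fraction of the coordinates and spend their bits on those that remain.

**Algorithm 1 (Subsample, hash and test).** For each $k\in\{1,2,4,\dots\}$ with $k\le d$, repeat the following 20 times. Each repetition uses a fresh group of $\lfloor n/(40\ell)\rfloor$ machines.

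1. Set $B=\max\{1,\lfloor d/(kb)\rfloor\}$.
2. From the seed, draw uniformly random disjoint sets $S_1,\dots,S_b\subset[d]$ of size $B$, and independent uniform signs $\sigma_1,\dots,\sigma_d$.
3. Run the test of Lemma 3.2(a) with $u_j=B^{-1/2}\sum_{l\in S_j}\sigma_le_l$.

Reject if any run rejects.

The algorithm does not need to know $s$. Together with voting and a dense test, it gives the following bound.

**Theorem 3.3.** We have
$$\rho_{\rm sh}^2\lesssim\min\Big\{\ell^3\,\frac{s+d/b}{N},\ \sqrt\ell\,\frac{d}{N\sqrt b}\Big\}.$$

#### 3.2.2 A Protocol with Local Randomness

Without a seed, no coordinate can be discarded. The machines can still use a fixed projection that nearly preserves the norms of all sparse vectors, up to a common scale.

**Theorem 3.4.** We have
$$\rho_{\rm loc}^2\lesssim\frac{d}{Nb}\min\big\{\ell^2s,\ \sqrt{\ell(s+b)}\big\}.$$

### 3.3 The Minimax Rates

Combining the preceding bounds gives the main result.

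**Theorem 3.5.** Define
$$R_{\rm sh}=\min\Big\{\frac{s+d/b}{N},\frac{d}{N\sqrt b},\sqrt{\frac dN},s\Big\},\qquad R_{\rm loc}=\min\Big\{\frac{d\min\{s,\sqrt{s+b}\}}{Nb},\sqrt{\frac dN},s\Big\}.$$
Under the bandwidth constraint, and under the privacy constraint with $N\ge C$,
$$\frac{R_{\rm sh}}{\ell}\lesssim\rho^2_{\rm seq}\le\rho^2_{\rm sh}\lesssim\ell^3R_{\rm sh},\qquad \frac{R_{\rm loc}}{\ell}\lesssim\rho_{\rm loc}^2\lesssim\ell^2R_{\rm loc}.$$

We note three consequences, ignoring logarithms.

*Bits needed for the pooled rate.* Let $s\le\sqrt d$. With a seed, $b\ge d/s$ bits give the pooled rate $s/n$. Without one, the rate is larger by a factor of at least $\min\{\sqrt{d/b},\sqrt n\}$. At $b=d$ both rates equal the pooled rate, so the restriction $b\le d$ loses nothing.

*When sparsity helps.* With pooled data, sparsity helps only for $s\ll\sqrt d$. With a seed, many machines and $b\gg1$, it helps in the wider range $s\ll d/\sqrt b$.

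*User-level privacy.* For $\varepsilon\le1$ and $m$ samples per user, the shared-randomness rate is
$$\frac1m\min\Big\{\frac{d}{n\varepsilon^2},\ \sqrt{\frac d{n\varepsilon^2}},\ s\Big\}.$$
With local randomness, the first term is multiplied by $\sqrt s$.

## 4 Discussion

Theorem 3.5 determines the polynomial dependence on every parameter. It does not determine the logarithmic factors. Some are necessary, since the pooled rate already contains one. The lower bounds allow each machine to speak once, and protocols in which machines speak repeatedly are not covered.

## Appendix A. Minimax Lower Bounds

Let $P_\theta$ be the law of the transcript, including the seed. For $Z\sim\mathcal N(0,I_d)$, define
$$g_u(Z)=e^{\langle u,Z\rangle-\|u\|^2/2}-1,\qquad\text{so that}\qquad \langle g_u,g_{u'}\rangle=e^{\langle u,u'\rangle}-1 .$$

### A.1 Information in One Message

Fix a parameter $\theta$ and one admissible channel with input $\theta+Z$ and output $Y$. Put $\Gamma f=\mathbb E[f(Z)\mid Y]$. The likelihood ratio of $Y$ under $\theta+u$ relative to $\theta$ is $1+\Gamma g_u$.

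**Lemma A.1.** For centered $f$, we have $\|\Gamma f\|^2\le3\eta\|f\|^2$. Moreover, the numbers
$$q_j=\sup_{0<\alpha^2\le1/(4\ell)}\alpha^{-2}\|\Gamma g_{\alpha e_j}\|^2$$
satisfy $\|\Gamma Z_j\|^2\le q_j$ and $\sum_jq_j\lesssim\eta b$.

*Proof.* We prove the first claim together with the bound $I(Z;Y)\le3\eta b$. Under the bandwidth constraint, and under privacy with $\varepsilon>1$, we have $\eta=1$ and $I(Z;Y)\le b$, and $\Gamma$ is a contraction. For $\varepsilon\le1$, the posterior density of $Z$ relative to its prior is within $e^\varepsilon-1$ of one. Hence $|\Gamma f|\le(e^\varepsilon-1)\|f\|$ and $I(Z;Y)\le(e^\varepsilon-1)^2\le3\varepsilon^2$.

Next, let $F=(f_j(Z_j))_{j\le d}$, where each $f_j$ is centered and $e$-Lipschitz. Gaussian concentration gives $\log\mathbb E e^{\langle v,F\rangle}\le e^2\|v\|^2/2$. Apply the Donsker–Varadhan inequality to the posterior given $Y=y$, with $v=e^{-2}\mathbb E[F\mid Y=y]$. Averaging over $y$ gives
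$$\sum_j\|\Gamma f_j\|^2\le2e^2I(Z;Y)\lesssim\eta b. \tag{1}$$

Now take $0<\alpha\le1/\sqrt{4\ell}$; negative $\alpha$ is symmetric. The function $\alpha^{-1}e^{\alpha\min\{z,1/\alpha\}-\alpha^2/2}$ is $e$-Lipschitz. Its squared $L^2$ distance from $\alpha^{-1}e^{\alpha z-\alpha^2/2}$ is at most
$$\alpha^{-2}e^{\alpha^2}\Pr(Z_1>1/\alpha-2\alpha)\le e^2\alpha^{-2}e^{-1/(2\alpha^2)}\le4e^2e^{-1/(4\alpha^2)}\lesssim1/d .$$
Thus $g_{\alpha e_j}/\alpha$ is a centered $e$-Lipschitz function of $Z_j$ plus a centered remainder of squared norm $O(1/d)$.

Choose any admissible $\alpha_j$ for each $j$. Apply (1) to the Lipschitz parts and the first claim to the remainders. This gives $\sum_j\alpha_j^{-2}\|\Gamma g_{\alpha_je_j}\|^2\lesssim\eta b$, and we take suprema. Finally, $g_{\alpha e_j}/\alpha\to Z_j$ in $L^2$ as $\alpha\to0$. ∎

### A.2 Proof of Theorem 2.2

**Lemma A.2 (Inserting one coordinate).** Fix a sequential protocol, a vector $\theta$, a set $J\subset[d]$ with $|J|\ge d/2$, and $0<a^2\le1/(4\ell)$. Let $\bar P$ be the average of $P_{\theta+u}$ over $u\in\{\pm ae_j:j\in J\}$. Then
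$$\mathrm{TV}(\bar P,P_\theta)\lesssim a^2\Big(\sqrt{\frac Nd}+\frac{Nb}{d}\Big).$$
If $Na^2\le1$, the same holds with $\sqrt b$ in place of $b$.

*Proof.* Expectations are under $P_\theta$. Let $L_i^u$ be the likelihood ratio of $(U,Y_1,\dots,Y_i)$ under $\theta+u$. Then $L_i^u=L^u_{i-1}(1+h_i^u)$, where $h_i^u=\Gamma_ig_u$ and $\Gamma_i$ is the operator of machine $i$ given the past. By Lemma A.1, conditionally on the past,
$$\mathbb E(h_i^u)^2\lesssim\eta a^2,\qquad \sum_u\mathbb E(h_i^u)^2\lesssim\eta a^2b. \tag{2}$$

Suppose that coefficients $c_i^u$, determined by the past, satisfy
$$\sum_u\mathbb E(c_i^u-1)^2\lesssim a^2Nb\quad\text{for every }i. \tag{3}$$
Functions $g_u$ on different coordinates are orthogonal, and $\|\operatorname{avg}_ug_u\|^2=(\cosh a^2-1)/|J|$. Therefore
$$\big\|\operatorname{avg}_uc_i^ug_u\big\|^2\lesssim\frac{a^4}{d}+\frac{a^2}{d^2}\sum_u(c_i^u-1)^2 .$$
The variables $\operatorname{avg}_uc_i^uh_i^u$ are martingale differences, so Lemma A.1 yields
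$$\mathbb E\Big(\sum_i\operatorname{avg}_uc_i^uh_i^u\Big)^2\lesssim a^4\Big(\frac Nd+\frac{N^2b}{d^2}\Big). \tag{4}$$

*The case $Na^2\le1$.* Take $c_i^u=L^u_{i-1}$, and let $V_i=\sum_u\mathbb E(L_i^u-1)^2$. By (2) and the inequality $x^2\le2+2(x-1)^2$,
$$V_i\le(1+C\eta a^2)V_{i-1}+C\eta a^2b .$$
Hence $V_i\lesssim a^2Nb$, which is (3). The sum in (4) equals $d\bar P/dP_\theta-1$, and the claim follows.

*The general case.* Let $\tau_u$ be the first $i$ with $L_i^u>2$. Put $\tilde L^u_i=L^u_{\min\{i,\tau_u\}}$ and $c_i^u=L_{i-1}^u\mathbf 1\{\tau_u\ge i\}\in[0,2]$. By (2),
$$\sum_u\mathbb E(\tilde L_i^u-1)^2\lesssim a^2Nb\quad\text{for every }i.$$
Since $|c_i^u-1|\le|\tilde L_{i-1}^u-1|$, condition (3) holds. The sum in (4) now equals $\operatorname{avg}_u\tilde L_n^u-1$.

By optional stopping, and because $x\le2(x-1)^2$ for $x\ge2$,
$$\mathbb E|L_n^u-\tilde L_n^u|\le2\,\mathbb E\big[\tilde L_n^u\mathbf 1\{\tau_u\le n\}\big]\le4\,\mathbb E(\tilde L_n^u-1)^2 .$$
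The average of the right side over $u$ is $O(a^2Nb/d)$. Adding the square root of (4) finishes the proof. ∎

*Proof of Theorem 2.2.* Let $\rho^2$ be a small constant $c$ times the stated minimum. Put $s'=\min\{s,\lceil d/2\rceil\}$ and $a^2=\rho^2/s'\le1/(4\ell)$. Starting from zero, repeat the following $s'$ times: choose a zero coordinate uniformly and set it to $\pm a$ with a uniform sign. The final vector lies in $H_1$, and Lemma A.2 applies at every step.

If $s\le d/b$, then $\rho^2\le2cd/(Nb)$, and we use the general bound. Otherwise $Na^2\le4c\le1$, and we use the bound with $\sqrt b$. In both cases, convexity and the triangle inequality put the final mixture within total variation $O(c)$ of $P_0$. Every test therefore has risk at least $1-O(c)$. ∎

### A.3 Proof of Theorem 2.3

Fix a local-randomness protocol. At a parameter $\phi$, let $\Gamma_i$ be the operator of machine $i$. For centered functions, define
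$$Q(f,f')=\sum_i\langle\Gamma_if,\Gamma_if'\rangle,\qquad Q(f)=Q(f,f).$$
The Fisher information $A=A(\phi)$ has entries $A_{jk}=Q(Z_j,Z_k)$. From now on, $q_j$ is the sum over machines of the numbers in Lemma A.1. That lemma gives
$$Q(f)\le3N\|f\|^2,\qquad A\preceq3NI,\qquad A_{jj}\le q_j,\qquad\sum_jq_j\lesssim Nb. \tag{5}$$

Let $\bar g_u=g_u-\langle u,Z\rangle$. Then $\langle\bar g_u,\bar g_{u'}\rangle=\psi(\langle u,u'\rangle)$, where $\psi(x)=e^x-1-x$. If $\|u\|,\|u'\|\le\alpha\le1$, expanding $\psi$ gives
$$\|\bar g_u-\bar g_{u'}\|^2=\sum_{k\ge2}\frac{\|u^{\otimes k}-u'^{\otimes k}\|^2}{k!}\le\sum_{k\ge2}\frac{k^2\alpha^{2k-2}}{k!}\|u-u'\|^2\le5\alpha^2\|u-u'\|^2. \tag{6}$$

**Lemma A.3 (One martingale step).** Let $\Delta$ be a finitely supported centered random vector with covariance $\Sigma$. Suppose that $\|\Delta\|\le1$, $\Delta^\top A\Delta\le1$ and $Q(\bar g_\Delta)\le1$ always hold. Then
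$$\mathrm{TV}(\mathbb EP_{\phi+\Delta},P_\phi)\lesssim\|A^{1/2}\Sigma A^{1/2}\|_F+\sqrt N\,\|\Sigma\|_F .$$

*Proof.* Let $\Delta'$ be an independent copy of $\Delta$, and put
$$H=Q(g_\Delta,g_{\Delta'}),\quad H_1=\Delta^\top A\Delta',\quad H_2=Q(\bar g_\Delta,\bar g_{\Delta'}),\quad\Psi=\psi(\langle\Delta,\Delta'\rangle).$$
We have $|H|\le4$, $|H_2|\le1$ and $0\le\Psi\le\langle\Delta,\Delta'\rangle^2$. In particular $\mathbb E\Psi\le\|\Sigma\|_F^2$.

The messages are independent, and each factor below is nonnegative. Hence
$$1+\chi^2(\mathbb EP_{\phi+\Delta}\,\|\,P_\phi)=\mathbb E\prod_i\big(1+\langle\Gamma_ig_\Delta,\Gamma_ig_{\Delta'}\rangle\big)\le\mathbb Ee^H\le1+\mathbb EH+4\mathbb EH^2 .$$
Since $\Delta$ is centered, $\mathbb EH=Q(\mathbb E_\Delta\bar g_\Delta)\le3N\,\mathbb E\Psi$.

Regard $H,H_1,H_2,\Psi$ as positive semidefinite kernels on the support of $\Delta$. They satisfy $H\preceq2H_1+2H_2$ and $H_2\preceq3N\Psi$. The Hilbert–Schmidt inner product of two positive semidefinite kernels is nonnegative, so
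$$\mathbb EH^2\le8\mathbb EH_1^2+8\mathbb EH_2^2,\qquad\mathbb EH_2^2\le3N\,\mathbb E[H_2\Psi]\le3N\,\mathbb E\Psi .$$
Finally, $\mathbb EH_1^2=\|A^{1/2}\Sigma A^{1/2}\|_F^2$ and $\mathrm{TV}\le\sqrt{\chi^2}$. ∎

**Lemma A.4 (Projected jumps).** Let $\Pi$ project onto $r$ leading eigenvectors of $A$, where $0\le r<d$. Let $0<a^2\le1/(4\ell)$. Then
$$\|A(I-\Pi)\|_F\lesssim\frac{Nb}{\sqrt{b+r}}.$$
Moreover, there are $\beta_j\ge0$ with $\sum_j\beta_j\lesssim N(b+a^2r)$ such that, for $|\alpha|\le a$ and $u=\alpha(I-\Pi)e_j$,
$$u^\top Au\le\alpha^2\beta_j,\qquad Q(\bar g_u)\le\alpha^2\beta_j .$$

*Proof.* The eigenvalues of $A(I-\Pi)$ are at most $\min\{3N,\operatorname{tr}A/(r+1)\}$. Their sum is at most $\operatorname{tr}A\lesssim Nb$. This proves the first claim.

Take $\beta_j=8q_j+30Na^2\Pi_{jj}$. Since $\Pi$ commutes with $A$, we have $u^\top Au\le\alpha^2A_{jj}\le\alpha^2q_j$. The triangle inequality gives $Q(\bar g_{\alpha e_j})\le4\alpha^2q_j$. Also $\|u-\alpha e_j\|^2=\alpha^2\Pi_{jj}$. By (5) and (6),
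$$Q(\bar g_u)\le2Q(\bar g_{\alpha e_j})+6N\|\bar g_u-\bar g_{\alpha e_j}\|^2\le8\alpha^2q_j+30N\alpha^4\Pi_{jj}\le\alpha^2\beta_j.\qquad∎$$

*Proof of Theorem 2.3.* For bounded $s$, the claim follows from Theorem 2.2. Assume therefore that $s$ exceeds a large absolute constant. Let $\rho^2$ be a small constant $c$ times the stated minimum, and set
$$a^2=\frac{2400\rho^2}{s}\le\frac1{4\ell},\qquad r=\Big\lfloor\frac{s}{600(20\ell+1)}\Big\rfloor .$$
Then $b+r\asymp b+s/\ell$ and $r\le d/2$. For a step size $\lambda\in(0,1/2]$, which will be taken sufficiently small, put
$$T=\lceil20\ell/\lambda\rceil,\qquad v_t=\frac{8\rho^2}{d}(1-\lambda)^t .$$
Note that $\sum_t\lambda v_t\le v_0$, and that $v_T$ stays bounded away from zero as $\lambda\to0$.

**Step 1: the process.** Start from $\theta_0=\phi_0=0$, and write $w_t=\phi_t-\theta_t$. At time $t<T$, take $\Pi_t$ and $\beta_j$ from Lemma A.4 at the parameter $\phi_t$. Define $\alpha_j>0$ by
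$$\alpha_j^{-2}=a^{-2}+2\beta_j+w_{t,j}^2/v_t^2 .$$
Draw a vector $\xi_t$ with
$$\Pr(\xi_t=\pm\alpha_je_j)=\frac\lambda2\Big(\frac{v_t}{\alpha_j^2}\pm\frac{w_{t,j}}{\alpha_j}\Big),\qquad j\in[d],$$
and $\xi_t=0$ otherwise. These numbers are nonnegative because $v_t/\alpha_j\ge|w_{t,j}|$. Given the past, $\mathbb E\xi_t=\lambda w_t$ and $\mathbb E\xi_t\xi_t^\top=\lambda v_tI$. Update
$$\theta_{t+1}=\theta_t+\xi_t,\qquad\phi_{t+1}=\phi_t+\Delta_t,\qquad\Delta_t=(I-\Pi_t)(\xi_t-\lambda w_t).$$
It follows that
$$w_{t+1}=(1-\lambda)w_t-\Pi_t(\xi_t-\lambda w_t)=w_t-\lambda(I-\Pi_t)w_t-\Pi_t\xi_t. \tag{7}$$

A *jump* is a step with $\xi_t\ne0$. The process is *active* while it has made at most $s$ jumps. After jump number $s+1$, we freeze it.

While it is active, the second form of (7) gives $\|w_t\|\le sa$. The conditional probability of a jump is
$$\lambda\Big(\frac{v_td}{a^2}+2v_t\sum_j\beta_j+\frac{\|w_t\|^2}{v_t}\Big). \tag{8}$$
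This is at most one for small $\lambda$, so the process is well defined. It has finitely many trajectories.

**Step 2: the transcript barely changes.** Given the past, $\Delta_t$ is centered with covariance $\Sigma_t\preceq\lambda v_t(I-\Pi_t)$. Since $\alpha_j^2\beta_j\le1/2$ and $a\le1/2$, the vector $(I-\Pi_t)\xi_t$ satisfies the three bounds required in Lemma A.3 with $1/2$ in place of $1$. It differs from $\Delta_t$ by at most $\lambda sa$. By (5) and (6), $\Delta_t$ satisfies those bounds for small $\lambda$, uniformly over active states. We may also assume $\|\Delta_t\|\le2a$.

The Frobenius norm is monotone on positive semidefinite matrices. Summing Lemma A.3 over $t$ and using Lemma A.4 therefore gives
$$\mathrm{TV}(\mathbb EP_{\phi_T},P_0)\le Cv_0\Big(\frac{Nb}{\sqrt{b+r}}+\sqrt{Nd}\Big)\le0.1, \tag{9}$$
provided $c$ is small.

**Step 3: $\theta_T$ is close to $\phi_T$.** Let $E_t=\mathbb E[\|w_t\|^2\mathbf 1\{\text{active at }t\}]$. The first form of (7) gives
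$$E_{t+1}\le(1-\lambda)^2E_t+\lambda rv_t .$$
Since $\lambda\le1/2$, induction yields $E_t\le2rv_t$. In particular, $E_T\le8\rho^2e^{-20\ell}$.

We have $\rho^2\le d$ and $N\rho^2\le d^2$. By Markov's inequality, outside an event of probability $0.01$, a process active at $T$ satisfies
$$\|w_T\|^2\le\min\{\rho^2/9,\ 1,\ 10^{-5}/N\}. \tag{10}$$
In that case $\mathrm{KL}(P_{\theta_T}\|P_{\phi_T})\le Q(g_{-w_T})\le6N\|w_T\|^2$. Pinsker's inequality gives $\mathrm{TV}(P_{\theta_T},P_{\phi_T})\le0.01$.

**Step 4: $\theta_T$ is sparse.** Sum (8) and use $E_t\le2rv_t$. The expected number of jumps is at most
$$\frac{8\rho^2}{a^2}+C\frac{\rho^2N}{d}(b+a^2r)+2r(20\ell+1).$$
The first and third terms are each at most $s/300$. The second is $O(\rho^2Nb/d+\rho^4N/d)=O(cs)$, so it is also at most $s/300$. Thus, with probability at least $0.99$, the process is active at $T$ and $\|\theta_T\|_0\le s$.

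**Step 5: $\theta_T$ is large.** The process $G_t=\|\phi_t\|^2-\sum_{k<t}\operatorname{tr}\Sigma_k$ is a martingale, and $\mathbb E\|\phi_t\|^2\le v_0d=8\rho^2$. Hence
$$\mathbb EG_T^2\le\sum_t\mathbb E\big(2\langle\phi_t,\Delta_t\rangle+\|\Delta_t\|^2\big)^2\le\sum_t\lambda v_t\big(64\rho^2+8a^2d\big)\lesssim\frac{\rho^4}{s}.$$
Since $s$ is large, $|G_T|\le\rho^2$ with probability at least $0.99$. If the process is active at $T$, then for small $\lambda$,
$$\sum_{t<T}\operatorname{tr}\Sigma_t\ge v_0(d-r)(1-e^{-20\ell})-T\lambda^2s^2a^2\ge3\rho^2 .$$
On both events, $\|\phi_T\|^2\ge2\rho^2$. Together with (10), this gives $\|\theta_T\|\ge\rho$.

**Conclusion.** With probability at least $0.97$, the vector $\theta_T$ lies in $H_1$ and $\mathrm{TV}(P_{\theta_T},P_{\phi_T})\le0.01$. Consider a test with type I error $p_0$ and worst type II error $p_1$. Under $\mathbb EP_{\phi_T}$, it rejects with probability at least $0.96-p_1$. By (9), that probability is at most $p_0+0.1$. Hence $p_0+p_1\ge0.86$. ∎

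## Appendix B. The Tests

### B.1 Proof of Proposition 3.1

Suppose a local event is more likely by $\delta$ under every alternative than under the null. Averaging the $n$ received votes gives risk at most $1/3$ when $N\delta^2\ge C$, by Chebyshev's inequality. First assume that $N$ exceeds a large constant.

Let $t=\sqrt{2\log(20d)}$. The event $\{\|X_i\|_\infty>t\}$ has null probability at most $0.1$. If $\rho^2\ge s(t+2)^2$, it has probability at least $0.97$ under $H_1$. This gives the bound $s\ell$.

Next, $\|X_i\|^2$ is noncentral chi-square with noncentrality $\zeta=\|\theta\|^2$. Its characteristic function at $x$ is
$$(1-2\mathrm ix)^{-d/2}\exp\Big(\frac{\mathrm ix\zeta}{1-2\mathrm ix}\Big).$$
At $x=d^{-1/2}$, the first factor has modulus at least $1/e$, and the exponent has modulus $\zeta/\sqrt{d+4}$. For $\zeta\le\sqrt d/2$, the total variation distance from the central law is therefore at least $c\zeta/\sqrt d$.

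This family has a monotone likelihood ratio. The distance is thus attained by an event $\{\|X_i\|^2>t'\}$, whose probability increases with $\zeta$. Choosing the event for $\zeta=C\sqrt{d/N}$ gives the second bound.

For bounded $n$ under the bandwidth constraint, one machine decides alone. It thresholds $\|X_1\|_\infty$ or $\|X_1\|^2$, which succeeds for $\rho^2\ge Cs\ell$ or $\rho^2\ge C\sqrt d$, respectively. ∎

### B.2 Proof of Lemma 3.2

By orthonormality, the received bits $Y_{ij}$ are independent. Their means are $\gamma\nu_j$, where $\nu_j=2\Phi(\mu_j)-1$ and $\Phi$ is the standard normal distribution function. We have $|\nu_j|\ge\frac12\min\{1,|\mu_j|\}$.

(a) Reject if the average of the bits for some direction exceeds $t=5\sqrt{\ell/M}$ in absolute value. By Hoeffding's inequality, all averages are within $t$ of their means, except with probability $2de^{-12.5\ell}\le1/(1000\ell)$. For $C\ge400$, the assumptions give $\gamma|\nu_j|\ge2t$ for some $j$.

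(b) Define
$$S=\sum_j\frac1{M(M-1)}\sum_{i\ne i'}Y_{ij}Y_{i'j},$$
where the inner sum runs over the machines assigned to $j$. Then
$$\mathbb ES=\gamma^2\|\nu\|^2,\qquad\operatorname{Var}S\le\frac{4D}{M^2}+\frac{4\,\mathbb ES}{M}.$$
Reject if $S>20\sqrt D/M$ or if test (a) rejects. The type I error is at most $0.02$. If $\|\mu\|_\infty\ge1$, test (a) has the required power. Otherwise $\mathbb ES\ge C\sqrt D/(4M)$, and Chebyshev's inequality applies. ∎

### B.3 Proof of Theorem 3.3

*The first bound.* If $N\le C\ell^2$, Proposition 3.1 suffices, because $s\ell\lesssim\ell^3s/N$. Otherwise run Algorithm 1. There are at most $40\ell$ runs, each with $K\asymp N/\ell$. The type I error is at most $0.04$.

Let $\theta_{(k)}$ be the $k$-th largest absolute entry of a vector $\theta$ in $H_1$. We have $\|\theta\|^2\le\sum_kk\theta_{(k)}^2$, where the sum runs over the at most $2\ell$ powers of two with $k\le s$. Hence one such $k$ satisfies $\theta_{(k)}^2\ge\rho^2/(2\ell k)$.

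For this $k$, the union of the sets $S_j$ is a uniformly random set of size $bB\ge d/(2k)$. It contains one of the $k$ largest coordinates with probability at least $1-e^{-1/2}\ge1/3$. Condition on the sets and on all signs except the sign of that coordinate. For at least one value of the remaining sign, the corresponding $\mu_j$ satisfies
$$\mu_j^2\ge\frac{\theta_{(k)}^2}{B}\ge\frac{\rho^2}{2\ell(s+d/b)} .$$
This happens in at least one of the 20 runs with probability at least $1-(5/6)^{20}\ge0.97$. By Lemma 3.2(a), that run rejects with probability at least $0.99$ once $\rho^2\ge C\ell^3(s+d/b)/N$.

*The second bound.* If $N\le C\ell$, Proposition 3.1 suffices, because $\sqrt{d/N}\lesssim\sqrt\ell\,d/(N\sqrt b)$. Otherwise, as in the dense test of Szabó et al. (2023), all machines use the same uniformly random orthonormal vectors $u_1,\dots,u_b$. For $0<x<1$,
$$\Pr\big(\|\mu\|^2\le x\,b\|\theta\|^2/d\big)\le(ex)^{b/2}$$
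(Dasgupta & Gupta, 2003). Take $x$ to be a small constant and apply Lemma 3.2(b) with $D=b$ and $K\asymp N$. The test succeeds for $\rho^2\ge Cd/(N\sqrt b)$. ∎

### B.4 Proof of Theorem 3.4

Write $\kappa=d/(Nb)$. If $\kappa\ge1/(C\ell)$, Proposition 3.1 suffices, because $s\ell\lesssim\ell^2\kappa s$ and $\sqrt{d/N}=\sqrt{\kappa b}\lesssim\kappa\sqrt{\ell b}$.

Otherwise, take any $D$ fixed orthonormal directions with $b\le D\le d$. Split them into $\lceil D/b\rceil$ batches of size at most $b$, and divide the machines equally among the batches. Then $K\asymp Nb/D\ge1/\kappa$, so Lemma 3.2 applies.

With the standard basis, $\|\mu\|_\infty^2\ge\rho^2/s$. Part (a) of the lemma then succeeds for $\rho^2\ge C\ell\kappa s$.

For the other bound, take $D=\min\{d,\max\{b,\lceil Cs\ell\rceil\}\}$. There is a $D\times d$ matrix $O$ with orthonormal rows such that
$$\|O\theta\|^2\ge\frac{D}{4d}\|\theta\|^2\quad\text{for all $s$-sparse }\theta .$$
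For $D=d$, take the identity. Otherwise this is the restricted isometry property of a random orthogonal projection (Baraniuk et al., 2008, with the concentration bound of Dasgupta & Gupta, 2003). Fix one such matrix in advance and use its rows as the directions. Part (b) of the lemma succeeds when $D\rho^2/d\ge CD^{3/2}/(Nb)$, that is, when $\rho^2\ge C\kappa\sqrt D$. Since $D\lesssim\ell(s+b)$, the proof is complete. ∎
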